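# Learning Bayesian Networks under Conditioning in Polynomial Time without Filling Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditioning a Bayesian network (BN) creates dependencies among the remaining variables. A minimal $\mathcal I$-map records them with filling edges, but its tables can be exponentially large. We show that the conditional distribution can be learned and queried without these tables. Our algorithm sees only selected records. It returns a sampler with total variation error $\varepsilon$ from $\widetilde O(D/\varepsilon^2)$ records, where $D$ is the size of the original tables; this is optimal up to logarithmic factors. Its running time is polynomial in $D$, $1/\varepsilon$ and the inverse retention rate, with no assumption on treewidth, positivity, faithfulness or mixing. More generally, the polynomial dependence on the inverse retention rate can be replaced by one on a look-ahead coefficient, which may stay bounded under exponentially rare selection. When only a topological order and a bound on the in-degree are known, the method also recovers the minimal $\mathcal I$-map of a positive distribution whose edges are not too weak. In contrast, we construct a sparse network with retention rate $1/3$ for which every accurate BN over the remaining variables has a table of size $\exp(\Omega(\sqrt n))$.

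**Keywords:** Bayesian network, conditioning, selection bias, minimal $\mathcal I$-map, distribution learning, branching process

## 1. Introduction

Let $\vec G=(V,\vec E)$ be a directed acyclic graph (DAG), and let $P$ be a discrete distribution of the form

$$P(x_V)=\prod_{v\in V}P(x_v\mid x_{\mathbf{pa}(v)}).\tag{1}$$

A unit is recorded only when $X_C=x_C$ for a given $C\subseteq V$. The records on $R=V\setminus C$ then follow $Q=P(X_R\mid X_C=x_C)$. We call $p_C=P(X_C=x_C)$ the *retention rate*.

**Motivations.** A system that answers queries about a selected population, such as admitted patients, usually has to be built from records of that population (Druzdzel and Díez, 2003). Without selection, one estimates the tables in (1) by counting and then simulates the network. Under selection the counts are biased, and the likelihood contains a normalizing constant.

Xie et al. (2025) restore counting by adding filling edges to the induced subgraph $\vec G_R$ until it becomes an $\mathcal I$-map of $Q$. The cost, in both time and records, is exponential in the resulting in-degree. They leave open how to learn this $\mathcal I$-map when $\vec G$ is unknown. Behind both issues lies one question: can $Q$ be learned, in a form that answers queries, at a cost governed by the original network?

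**Solution via Guided Branching.** We represent $Q$ by a branching process that generates the variables in order, copying promising partial records and dropping others. The difficulty is in training. The process may be efficient at the true parameters and yet explode at the parameters that a learner visits.

We therefore run the process alongside an observed record, under a fixed budget. A run within budget gives a likelihood update. A run over budget gives a different update, which on average also points towards the true parameters. Both outcomes make progress, so the learner never has to know which parameters are tractable.

**Illustrative Example.**

**Example 1** *A cohort is measured in $J$ waves of $w$ variables each, and the waves follow a sparse dynamic BN. At each wave a subject stays with probability at least $0.95$, depending on a few current measurements. Only those who complete the study are recorded. A minimal $\mathcal I$-map may have tables exponential in $w$, and $p_C$ may be exponentially small in $J$. Suppose that in the population, the laws of a wave given two different states $\tau$ waves earlier differ by at most $w\,0.9^\tau$ in total variation. Proposition 3 and Theorem 8 then give a learner that uses $\widetilde O(wJ/\varepsilon^2)$ records and time polynomial in $w$, $J$ and $1/\varepsilon$.*

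**Our Contributions.**

- We define a look-ahead coefficient $\kappa\le1/p_C$. We prove that $Q$ is learnable from a nearly optimal number of records in time polynomial in $D$, $\kappa$, $\log(1/p_C)$ and $1/\varepsilon$ (Theorem 8). This follows from a theorem on general log-linear models that tolerates misspecification (Theorem 7).
- We recover the minimal $\mathcal I$-map from selected records when an order is given but the graph is not. The cost does not depend on the in-degree of the $\mathcal I$-map (Theorem 11).
- We prove that no method returning a BN over $R$ with explicit tables can match these guarantees, even if $p_C=1/3$ (Theorem 4).

**Related Works.** Without selection, counting attains nearly optimal rates on a known DAG (Dasgupta, 1997; Bhattacharyya et al., 2020). With selection, Cooper (2000) sums over the unrecorded units, which is feasible only in small cases. A conditioned BN lies in a hierarchical log-linear model, and every such model arises by conditioning (Lauritzen, 1998; Armen and Evans, 2018). Sample bounds for these models are known when computation is unrestricted (Brustle et al., 2020).

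Polynomial-time learners for Markov random fields (Abbeel et al., 2006; Klivans and Meka, 2017) need conditional probabilities bounded away from zero, and they return potentials rather than a sampler. The closest guarantees we know are those of Domke (2015), who projects onto a prescribed set of rapidly mixing parameters, and Koehler et al. (2025), who assume a higher-order spectral gap. A large retention rate implies none of these conditions. Truncated statistics obtains efficient estimators from a lower bound on retention, for Gaussian, product and other regular parametric families (Daskalakis et al., 2018; Fotakis et al., 2020; Lee et al., 2024; Kouridakis et al., 2026). Our tables may be deterministic, and our parameters need not be identifiable.

Several ingredients are borrowed. Branching samplers were analyzed by Aldous and Vazirani (1994). Running one along a fixed record is the spine construction of Lyons et al. (1995), which is related to conditional particle filters (Andrieu et al., 2010). Updating when a search fails is the idea of the early-update perceptron (Collins and Roark, 2004; Huang et al., 2012), whose guarantees concern classification. Lawson et al. (2022) learn look-ahead functions for particle filters. We also use the regret bound of Zinkevich (2003) and an exponential moment argument as in Zhang (2006). What we believe to be new is the inequality that turns failed runs into progress on density estimation, and the resulting theorems.

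**A Remark on the Prerequisite.** Every variable in $R$ must be recorded, and a topological order must be known. Our target is $Q$; we do not try to recover $P$. Running times are expected values, with unit cost for real arithmetic, exponentials and uniform random numbers.

Section 2 fixes notation, and Section 3 studies $\kappa$. Section 4 states the obstruction for $\mathcal I$-maps. The algorithm appears in Section 5 and is applied to BNs in Section 6. Section 7 lists open questions. All proofs are in the appendices.

## 2. Review of Bayesian Network and Its Conditional Model

We identify $R$ with $[n]=\{1,\dots,n\}$, listed in a topological order of $\vec G$. Each variable in $R$ takes values in $[q]$, where $q\ge2$; smaller state spaces can be padded. We assume $p_C>0$.

A record is a string $x\in[q]^n$, with prefixes $x_{\le t}$. We write $|y|$ for the length of a string, $y\preceq z$ if $y$ is a prefix of $z$, and $Q(y)=\sum_{x\succeq y}Q(x)$. Total variation distance is denoted by $d_{\rm TV}$.

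For $v\in V$, let $\psi_v$ be the factor $P(x_v\mid x_{\mathbf{pa}(v)})$ with $x_C$ substituted. Its *scope* is $S_v=(\{v\}\cup\mathbf{pa}(v))\cap R$. For $y\in[q]^t$, put

$$\gamma_t(y)=\prod_{v:\ \emptyset\ne S_v\subseteq[t]}\psi_v(y),\qquad Z_t=\sum_{|y|=t}\gamma_t(y),\qquad \pi_t=\gamma_t/Z_t.$$

Think of each vertex of $C$ as a test that a unit must pass. Then $\pi_t$ is the law of the first $t$ variables among the units that pass the tests decided by those variables. In particular, $\pi_n=Q$.

A DAG over $R$ is an $\mathcal I$-map of $Q$ if $Q$ factorizes according to it. If $Q$ is strictly positive, it has a unique minimal $\mathcal I$-map for the given order. This DAG contains $s\to t$, for $s<t$, exactly when $X_s$ and $X_t$ are dependent given $X_{[t-1]\setminus\{s\}}$ (Pearl, 1988). Under faithfulness it is $\vec G_R$ together with the minimal filling edge set (Xie et al., 2025, Theorem 18).

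## 3. Look-ahead Coefficient of a Conditional Model

Filling edges are needed because later tests change the law of earlier variables. We measure the size of this change.

**Definition 1 (Look-ahead coefficient)** *With the convention $0/0=0$, let*

$$\kappa=\max_{t\le n}\ \sum_{|y|=t}\frac{Q(y)^2}{\pi_t(y)}.$$

Thus $\kappa-1$ is a maximum of $\chi^2$-divergences. Quantities of this kind control the variance of particle filters with known parameters (Chopin, 2004).

For $|y|=t$, the chance of passing the remaining tests is

$$h_t(y)=\sum_{x\succeq y}\ \prod_{v:\ S_v\not\subseteq[t]}\psi_v(x).$$

**Proposition 2 (Retention bound)** *For every $t$, we have $p_C\le Z_t\le1$ and $Q(y)=\pi_t(y)h_t(y)/\mathbb E_{\pi_t}h_t$. Moreover, $\kappa\le1/p_C$.*

The coefficient is far smaller than $1/p_C$ when the population forgets its past faster than it loses units.

**Proposition 3 (Attrition bound)** *Suppose that $X_R$ consists of consecutive blocks $Y_1,\dots,Y_J$ forming a Markov chain under $P$. Let $C$ contain one childless test for each block, with parents in that block and pass probability always at least $\sigma>0$. Suppose that, for some integer $\tau\ge1$ and all $j\le J-\tau$, the laws of $Y_{j+\tau}$ given any two values of $Y_j$ are within $\sigma^\tau/2$ in total variation. Then $\kappa\le2\sigma^{-\tau-1}$.*

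In Example 1 we may take $\tau=O(\log w)$. The bound is then polynomial in $w$ and independent of $J$.

## 4. Non-closure under a Single Observation

One might hope that a large retention rate allows a sparse approximate $\mathcal I$-map, perhaps after reordering. It does not.

**Theorem 4 (Single observation)** *For every $\ell\ge3$ there is a BN with $n=2\ell^2$ ternary variables in $R$, one variable in $C$, at most four parents per vertex, and $p_C=1/3$, with the following property. If $B$ factorizes according to any DAG over $R$ of in-degree at most $\ell-2$, then*

$$d_{\rm TV}(Q,B)\ge1-3^{-1/2}>0.42.$$

An accurate BN over $R$ therefore has a table with at least $3^{\ell-1}$ rows, although $\kappa\le3$. By continuity, the bound $0.42$ persists for nearby strictly positive tables.

## 5. Guided Branching for Log-linear Models

In this section $Q$ is any distribution on $[q]^n$. Fix a feature map $\phi$ from strings of length at most $n$ to $[0,1]^D$. We assume that it is computable in time polynomial in $n$, $q$ and $D$, and that $\phi(\emptyset)=0$. For $\theta\in\mathbb R^D$, let

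$$\mu_\theta(y)=\exp\langle\theta,\phi(y)\rangle.$$

Given $\varepsilon\in(0,1)$ and $\kappa_0,\Gamma\ge1$, we use the constants

$$\eta=\frac{\varepsilon^2}{2000},\quad M=\frac{8n^6\kappa_0}{\eta^2},\quad K=\frac{2\Gamma MD}{\eta},\quad T=\lceil K^2\rceil,\quad m=\Big\lceil\frac{2D\log(2K)}{\eta}\Big\rceil.\tag{2}$$

### 5.1 Branching Sampler

A *particle* has a label $y$ with $|y|\le n-1$. It makes $q$ *offers* $yj$, $j\in[q]$, with *weights* $\mu_\theta(yj)/\mu_\theta(y)$. Each offer of length less than $n$ independently produces a Poisson number of children labelled $yj$, with mean equal to its weight. A *family* is one initial particle together with its descendants.

**Definition 5 (Guided run)** *The run guided by $y$ consists of independent families with initial labels $y_{\le t}$, for $0\le t\le\min(|y|,n-1)$. Its load is the total weight of all its offers. The run is complete if its load is at most $M$, and $a_\theta(y)$ denotes the probability of this event. A free run is a run guided by the empty string.*

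We simulate a run by increasing length and stop as soon as the accumulated weight exceeds $M$. The expected number of particles created is then at most $M+n$.

A *trial* performs a free run. If the run is complete, the trial returns each offer of length $n$ with probability equal to its weight divided by $M$. In all remaining cases it returns nothing. The *sampler* performs up to $\lceil2M\log(4/\varepsilon)\rceil$ trials and outputs the first string returned, or a fixed string if there is none. We denote its law by $\widetilde Q_\theta$.

For a run guided by $y$, define $\xi\in[0,M]$ as follows. If the run is incomplete, then $\xi=0$. If it is complete and $|y|=n$, then $\xi=1$. Otherwise $\xi$ is the total weight of the offers of length $n$ in the family started at $y$. The *evaluator* $\widehat Q_\theta(y)$ is $\mu_\theta(y)$ times the average of $\xi$ over $\lceil100M^4/\varepsilon^2\rceil$ independent runs.

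**Lemma 6 (Spine identities)** *Put $\nu_\theta(x)=a_\theta(x)\mu_\theta(x)$ for $|x|=n$, and $\nu_\theta(y)=\sum_{x\succeq y}\nu_\theta(x)$. Then*

*(a) a trial returns $x$ with probability $\nu_\theta(x)/M$;*

*(b) $\sum_{|y|=t}a_\theta(y)\mu_\theta(y)\le M$ for every $t\in[n]$;*

*(c) $\mathbb E\,\widehat Q_\theta(y)=\nu_\theta(y)$.*

### 5.2 Guided Branching Algorithm

In a guided run, the *group* $(t,s)$ consists of the offers of length $s$ in the family started at length $t$. There are at most $n^2$ groups. An incomplete run has therefore produced a group of weight greater than $M/n^2$ by the time it is stopped.

**Algorithm 1** Guided Branching

> **Input:** The map $\phi$, the numbers $\varepsilon,\kappa_0,\Gamma$, and $m$ independent records from $Q$.
>
> **Output:** A parameter $\hat\theta$.
>
> 1. Set $\omega_1=0$ and $\lambda=\Gamma/(2M\sqrt T)$. Perform Steps 2–7 for $k=1,\dots,T$.
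> 2. Round each coordinate of $\omega_k$ to the nearest multiple of $\eta/(MD)$. Use the result $\theta_k$ in Steps 3–6.
> 3. Choose one of the records $x$ uniformly, and perform the run guided by $x$.
> 4. If the run is complete, set $g_k=\phi(x)$.
> 5. Otherwise take the heaviest group $(t,s)$ generated. Draw an offer $z$ from it with probability proportional to weight, and set $g_k=\phi(x_{\le t})-\phi(z)$.
> 6. Perform an independent trial. If it returns $x'$, subtract $M\phi(x')$ from $g_k$.
> 7. Let $\omega_{k+1}$ be the projection of $\omega_k+\lambda g_k$ onto $[-\Gamma,\Gamma]^D$.
> 8. Return $\hat\theta=\theta_k$ for a uniformly chosen $k\in[T]$.

Step 5 raises the weight of an observed prefix relative to the descendants that exhausted the budget.

Write $\mathrm{kl}(a,b)=a\log(a/b)-a+b\ge0$.

**Theorem 7 (Learning theorem I)** *Suppose that there is a $\theta^*\in[-\Gamma,\Gamma]^D$ for which $\mu_*=\mu_{\theta^*}$ satisfies*

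*(A1) $\sum_{|x|=n}\mathrm{kl}(Q(x),\mu_*(x))\le\eta$;*

*(A2) $\sum_{|y|=t}\mu_*(y)\le2$ for every $t\in[n]$;*

*(A3) $\sum_{|y|=t}Q(y)^2/\mu_*(y)\le\kappa_0$ for every $t\in[n]$.*

*Then the output of Algorithm 1 satisfies*

$$\mathbb E\,d_{\rm TV}(\widetilde Q_{\hat\theta},Q)\le\varepsilon,\qquad \mathbb E\sum_{|y|=t}\big|\widehat Q_{\hat\theta}(y)-Q(y)\big|\le\varepsilon\quad\text{for every }t\in[n].\tag{3}$$

*The algorithm, the sampler and the evaluator run in time polynomial in $n,q,D,\kappa_0,\Gamma$ and $1/\varepsilon$.*

Only the full distribution has to be nearly log-linear. Its prefix marginals may be at polynomially large $\chi^2$-divergence from every log-linear model in the class, and they are still estimated accurately.

## 6. Learning the Conditional Model and Its Minimal $\mathcal I$-map

### 6.1 Learning the Conditional Distribution

Let $\mathcal S$ be a known collection of nonempty subsets of $[n]$ that includes every nonempty scope. Put

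$$D=n+\sum_{S\in\mathcal S}q^{|S|}.$$

If $\vec G$ is known, $D$ is at most $n$ plus the size of its tables. If we know only that each vertex has at most $d$ parents, we take all sets of size at most $d+1$, so that $D=O((nq)^{d+1})$. In that case the number and location of the tests need not be known.

**Theorem 8 (Learning theorem II)** *There is an algorithm that takes the order, $\mathcal S$, $\varepsilon$, bounds $\kappa_0\ge\kappa$ and $0<p_0\le p_C$, and*

$$O\Big(\frac D{\varepsilon^2}\log\frac{D\kappa_0\log(e/p_0)}{\varepsilon}\Big)$$

*independent records from $Q$, and returns a sampler and an evaluator satisfying (3). All three run in time polynomial in $D$, $\kappa_0$, $\log(1/p_0)$ and $1/\varepsilon$. The choice $\kappa_0=1/p_0$ is valid for every BN.*

The sampler answers conditional queries. Simultaneously for all events $E$ and $F$, its conditional probability of $E$ given $F$ is within $2d_{\rm TV}(\widetilde Q_{\hat\theta},Q)/Q(F)$ of the true one.

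The evaluator supplies rows of the tables of the minimal $\mathcal I$-map on demand. Normalizing $\widehat Q_{\hat\theta}(yj)$ over $j$ estimates $Q(X_t\mid X_{<t}=y)$, with mean $\ell_1$ error at most $2\varepsilon$ when $y$ is drawn from $Q$; see (8).

**Remark 9** *The sample size is optimal up to the logarithm, since $n$ independent bits already require $\Omega(n/\varepsilon^2)$ records without selection. Some dependence of the time on $\kappa$ is also necessary, under cryptographic assumptions. The uniform distribution on the solutions of a satisfiable 3-CNF formula is a conditioned BN with $d=3$ and $p_C\ge2^{-n}$. De et al. (2015) show that learning a sampler for such distributions is hard if suitable signature schemes are secure.*

Filling edges can still be used to lower the cost.

**Corollary 10 (Partial filling)** *Let $\vec G'$ be a known DAG over $R$ consistent with the order. Suppose that some unknown $P'$ factorizing according to $\vec G'$ satisfies $\sum_xQ(x)^2/P'(x)\le\kappa_0$. Then Theorem 8 holds without the requirement $\kappa_0\ge\kappa$, with $D$ increased by the size of the tables of $\vec G'$.*

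With all filling edges present, $\kappa_0=1$ is admissible. The corollary shows that it is enough to add edges until the $\chi^2$-divergence is polynomially bounded. The algorithm removes the remaining bias.

### 6.2 Learning the Minimal $\mathcal I$-map

For a probability table $A$ on $[q]^2$ with margins $A_1$ and $A_2$, let $\Psi(A)=\|A-A_1\otimes A_2\|_1$. For $s<t$, define

$$\mathrm{dep}(s,t)=\mathbb E_Q\,\Psi\big(Q(X_s,X_t\mid X_{[t-1]\setminus\{s\}})\big).$$

For positive $Q$, this number is nonzero exactly on the edges of the minimal $\mathcal I$-map.

**Theorem 11 (Structure recovery)** *Let $Q$ be strictly positive, and suppose that every nonzero $\mathrm{dep}(s,t)$ is at least $\beta\in(0,1]$. Let $\vec G$ be unknown, with in-degree at most $d$. Given the order, $d$, $\beta$, and bounds $\kappa_0,p_0$ as in Theorem 8, the minimal $\mathcal I$-map of $Q$ can be recovered with probability at least $0.9$. The time and the number of records are polynomial in $(nq)^{d+1}$, $\kappa_0$, $\log(1/p_0)$ and $1/\beta$.*

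Here $d$ is the in-degree before conditioning. The independence statements being decided have conditioning sets of size up to $n-2$.

## 7. Discussion and Future Work

When the look-ahead coefficient is polynomially bounded, a conditioned BN can be learned efficiently from about as many records as the original network needs. Theorem 4 shows that this requires a representation other than explicit tables over $R$.

Our results are theoretical. The polynomials in (2) have high degree, and we have not implemented the algorithm. It would be useful to find the best exponent of $\kappa$. It is also open whether, for an unknown sparse graph, the sample size can be made nearly linear in the number of true factors while keeping polynomial time. Hidden variables in general destroy log-linearity and would require a different argument.

## Appendix A. Symbol List

| Symbol | Meaning | Section |
|---|---|---|
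| $Q$, $p_C$ | conditional distribution, retention rate | 1 |
| $\pi_t$ | law of a prefix under the tests it decides | 2 |
| $\kappa$, $h_t$ | look-ahead coefficient, chance of passing later tests | 3 |
| $\mu_\theta$, $M$ | log-linear weight, budget | 5 |
| $a_\theta$, $\nu_\theta$ | completion probability, measure sampled by trials | 5.1 |
| $\widetilde Q_\theta$, $\widehat Q_\theta$ | law of the sampler, evaluator | 5.1 |

## Appendix B. Proofs of Claims in Section 3

### B.1 Proof of Proposition 2

Each factor with $v\in C$ is at most one. Each factor with $v\in R$ sums to one over $x_v$. Summing from the last variable backwards gives $Z_t\le1$ and $h_t\le1$.

The product $\gamma_n$ omits only constant factors that are at most one, so $p_C\le Z_n=\sum_y\gamma_t(y)h_t(y)\le Z_t$. Also $Q(y)=\gamma_t(y)h_t(y)/Z_n$ and $\mathbb E_{\pi_t}h_t=Z_n/Z_t\ge p_C$. This gives the stated identity and $Q(y)\le\pi_t(y)/p_C$. Hence $\kappa\le1/p_C$. ∎

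### B.2 Proof of Proposition 3

Let $H_j(y)$ be the probability of passing all tests after the $j$th, given $Y_j=y$. Put $\rho_j=\max H_j/\min H_j$. If $j>J-\tau$, then $\rho_j\le\sigma^{-\tau}$.

Otherwise let $\bar H(y)=\mathbb E[H_{j+\tau}(Y_{j+\tau})\mid Y_j=y]$. Then $\sigma^\tau\bar H\le H_j\le\bar H$. Any two values of $\bar H$ differ by at most $(\sigma^\tau/2)\max H_{j+\tau}$, and each is at least $\min H_{j+\tau}$. Hence $\rho_j\le\sigma^{-\tau}+\rho_{j+\tau}/2$. Backward induction gives $\rho_j\le2\sigma^{-\tau}$.

If position $t$ lies in block $j$, then $\sigma\min H_j\le h_t\le\max H_j$. Proposition 2 gives $Q(y)\le2\sigma^{-\tau-1}\pi_t(y)$, which proves the claim. ∎

## Appendix C. Proof of Claims in Section 4

### C.1 Proof of Theorem 4

We use flows on a signed graph (Zaslavsky, 1982).

*The network.* Take the $\ell\times\ell$ torus, with links directed rightwards and upwards, and let $R$ be its set of links. Put $\epsilon_e=-1$ on the horizontal links from the last column to the first, and $\epsilon_e=1$ elsewhere. For a site $i$ and $x\in\mathbb F_3^R$, let

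$$b_i(x)=\sum_{e\text{ into }i}\epsilon_ex_e-\sum_{e\text{ out of }i}x_e.$$

Let $U$ be the common kernel of the $b_i$. Let $U'$ be the corresponding space with all signs positive. This is the space of circulations, which has dimension $\ell^2+1$.

In a combination $\sum_ic_ib_i$, the coefficient of $x_e$ is $z_e=\epsilon_ec_{\mathrm{head}(e)}-c_{\mathrm{tail}(e)}$. If $z$ vanishes on all links of a row, going around that row gives $c_i=-c_i$, so $c$ vanishes on the row. In particular, the $b_i$ are independent and $\dim U=\ell^2$.

Choose a spanning tree rooted at a site $o$. Make the $\ell^2+1$ links outside the tree independent and uniform. For each site $i\ne o$, starting from the leaves, determine the link towards $o$ from the other three links at $i$ by solving $b_i=0$. Let the conditioning variable be $b_o(X)$, with selected value zero. Then $Q$ is uniform on $U$ and $p_C=1/3$.

*Short relations.* We claim that if $x_e$ is determined on $U$ by at most $\ell-2$ other links, then the same links determine it on $U'$.

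The hypothesis gives a combination $z$ whose support $Z$ contains $e$ and otherwise lies among those links. Since $|Z|<\ell$, some row and some column have no link in $Z$. Thus $c$ vanishes on that row, and hence on that column.

Suppose that a path avoiding $Z$ joins the endpoints of $e$. Along this path, $c$ is preserved except for a change of sign at each negative link. As $z_e\ne0$, the function $c$ is nonzero throughout the path, and the cycle formed with $e$ has an odd number of negative links. Such a cycle visits every column, which is a contradiction.

Therefore $Z$ contains a cut through $e$. A circulation has zero net flow across every cut, and the claim follows.

*The distance.* Fix a DAG over $R$ of in-degree at most $\ell-2$, and a topological order of it. Call a link *free* if its parents do not determine it on $U$. By the claim, the free links determine each vector of $U'$, so there are at least $\ell^2+1$ of them. Exactly $\dim U=\ell^2$ links are not determined on $U$ by all their predecessors.

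Hence some free link $e$ satisfies $X_e=\zeta$ under $Q$, where $\zeta$ is a linear function of its predecessors. Let $\Pi$ be the vector of its parents. Under $Q$, the variable $X_e$ is uniform given $\Pi$. Under $B$, it is independent of $\zeta$ given $\Pi$. Comparing the laws of $(\Pi,X_e,\zeta)$ and using $\min(a,b)\le\sqrt{ab}$, we obtain

$$1-d_{\rm TV}(Q,B)\le\sum_\pi\sqrt{Q(\pi)B(\pi)}\sum_{j\in\mathbb F_3}\sqrt{\tfrac13B(X_e=j\mid\pi)\,B(\zeta=j\mid\pi)}\le3^{-1/2}.$$

The last step applies the Cauchy–Schwarz inequality twice. ∎

## Appendix D. Proofs of Claims in Section 5

We omit the subscript $\theta$ when it is fixed.

### D.1 Proof of Lemma 6

View a guided run as a tree, by making each initial particle an additional child of the previous one. For $|y|\le n-1$ and any nonnegative function $F$ of a tree with a marked particle, we claim that

$$\mathbb E\sum_{p\text{ labelled }y}F(\text{free run},p)=\mu(y)\,\mathbb E\,F(\text{run guided by }y,\ \text{its last initial particle}).\tag{4}$$

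A Poisson variable $N$ with mean $r$ satisfies $\mathbb E[Nf(N)]=r\,\mathbb Ef(N+1)$. The subtrees of the root's children labelled $y_{\le1}$ are independent and identically distributed. Summing over these children is therefore equivalent to adding one independent such subtree and multiplying by the weight of $y_{\le1}$. Repeat the argument inside the added subtree. The weights multiply to $\mu(y)$, which proves (4).

Taking $F$ to be the indicator of completeness gives

$$\mathbb E\big[\#\{\text{particles labelled }y\}\,\mathbf 1_{\rm complete}\big]=a(y)\mu(y).$$

Apply this to $y=x_{\le n-1}$ and multiply by $\mu(x)/(M\mu(y))$. Since $a(x)=a(y)$, we obtain (a), and hence (b) for $t=n$.

For $t<n$, the number of particles of length $t$, given the earlier ones, is Poisson with mean the total weight of the offers of length $t$. Completeness implies that this weight is at most $M$. This proves (b).

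Statement (c) is immediate when $|y|=n$. Otherwise let $F$ be the indicator of completeness times the total weight of the offers of length $n$ made by $p$ and its descendants. The left side of (4) equals $\nu(y)$ by (a), and the right side equals $\mu(y)\mathbb E\xi$. ∎

### D.2 Proof of Theorem 7

We first prove two lemmas. Let $L=M/n^2$, and define

$$u(y)=\langle\theta^*-\theta,\phi(y)\rangle=\log\frac{\mu_*(y)}{\mu(y)},\qquad w_{ts}(x)=\sum_{z\succeq x_{\le t},\ |z|=s}\frac{\mu_*(z)}{\mu_*(x_{\le t})}.$$

Put $b(x)=2L^{-1/2}\sum_{0\le t<s\le n}\sqrt{w_{ts}(x)}$. This function does not depend on $\theta$.

**Lemma 12 (Failed runs make progress)** *For every $\theta$ and $x$, the vector $g^+$ produced by Steps 3–5 from the record $x$ satisfies*

$$\mathbb E\langle g^+,\theta^*-\theta\rangle\ge a(x)u(x)+2(1-a(x))-b(x).$$

*Moreover, $\mathbb E_Qb\le\eta$.*

**Proof.** For the analysis, let every family grow to its end, even if the simulation stops. Write $r(z)$ for the weight of an offer $z$. Let $\Lambda_{ts}$ be the weight of group $(t,s)$, and put

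$$W_{ts}=\sum_{z\text{ in group }(t,s)}r(z)\,e^{u(z)-u(x_{\le t})}.$$

The expected total weight of the offers labelled $z$ in this group is $\mu(z)/\mu(x_{\le t})$. Hence $\mathbb EW_{ts}=w_{ts}(x)$.

Condition on an incomplete run. The chosen group has $\Lambda_{ts}>L$. We use Jensen's inequality and

$$\log v\ge2(1-v^{-1/2})\qquad(v>0).\tag{5}$$

They show that the offer drawn in Step 5 satisfies

$$\mathbb E_z[u(x_{\le t})-u(z)]\ge\log\frac{\Lambda_{ts}}{W_{ts}}\ge2-2\sqrt{\frac{W_{ts}}L}\ge2-\frac2{\sqrt L}\sum_{t'<s'}\sqrt{W_{t's'}}.$$

The last sum does not depend on which group was chosen. A complete run contributes $u(x)$. Taking expectations and using $\mathbb E\sqrt W\le\sqrt{\mathbb EW}$ proves the first claim.

By the Cauchy–Schwarz inequality, (A2) and (A3),

$$\mathbb E_Q\sqrt{w_{ts}}=\sum_{|y|=t}\frac{Q(y)}{\sqrt{\mu_*(y)}}\Big(\sum_{z\succeq y,\ |z|=s}\mu_*(z)\Big)^{1/2}\le\sqrt{2\kappa_0}.$$

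This also holds for $t=0$, because $\kappa_0\ge1$. Thus $\mathbb E_Qb\le2n^2\sqrt{2\kappa_0/L}=\eta$. ∎

Until the end of the next proof, sums run over $x\in[q]^n$. Define

$$\mathcal A(\theta)=\sum Q(1-a),\qquad\mathcal H(\theta)=\sum a\big(\sqrt Q-\sqrt\mu\big)^2.$$

Let $\Theta$ be the set of all possible results of the rounding in Step 2. It does not depend on the records, and $|\Theta|\le(K+2)^D\le(2K)^D$.

**Lemma 13 (Uniform progress)** *There is a function $\Xi$ of the records, with $\mathbb E\,\Xi\le8\eta$, such that for every $\theta\in\Theta$ the vector $g$ produced by Steps 3–6 satisfies*

$$\mathbb E\big[\langle g,\theta^*-\theta\rangle\mid\text{records}\big]\ge\mathcal A(\theta)+\mathcal H(\theta)-\Xi.$$

**Proof.** Let $\widehat{\mathbb E}$ denote the average over the records. Put

$$\bar\mu=\max(\mu_*,Q/4),\qquad\bar u=\log(\bar\mu/\mu),\qquad c=\log(\bar\mu/\mu_*).$$

Then $u=\bar u-c$ and $c\ge0$. Since $\log4>1$, we have $Qc\le\mathrm{kl}(Q,\mu_*)$ pointwise. So $\mathbb E_Qc\le\eta$ by (A1).

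Let $\zeta_\theta=a\bar u+2(1-a)$. By Lemmas 12 and 6(a), the conditional expectation in the statement is at least

$$\widehat{\mathbb E}\zeta_\theta-\sum a\mu\bar u-\widehat{\mathbb E}(b+c).\tag{6}$$

*Removing the empirical average.* Convexity of the exponential gives

$$\mathbb E_Qe^{-\zeta_\theta/2}\le\rho_\theta:=\sum aQ\sqrt{\mu/\bar\mu}+\mathcal A/e.$$

Put $Y_\theta=2(1-\rho_\theta)-\widehat{\mathbb E}\zeta_\theta$. The records are independent, so $\mathbb Ee^{mY_\theta/2}\le(\rho_\theta e^{1-\rho_\theta})^m\le1$. Summing over $\Theta$ and applying Jensen's inequality, we find that $Y=\max_{\theta\in\Theta}Y_\theta$ satisfies

$$\mathbb EY\le\frac{2\log|\Theta|}m\le\eta.$$

By (5), $\mu\bar u\le2(\sqrt{\mu\bar\mu}-\mu)$. Using also $1=\sum aQ+\mathcal A$, we see that (6) is at least

$$2(1-1/e)\mathcal A+2\sum a\Big[Q-Q\sqrt{\mu/\bar\mu}+\mu-\sqrt{\mu\bar\mu}\Big]-Y-\widehat{\mathbb E}(b+c).$$

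*Bounding the bracket.* Let $\delta=|\sqrt Q-\sqrt\mu|$ and $\bar\delta=|\sqrt Q-\sqrt{\bar\mu}|$. The bracket equals $\delta^2-\bar\delta^2\sqrt{\mu/\bar\mu}$.

Since $\bar\mu\ge Q/4$, we have $\bar\delta\le\sqrt{\bar\mu}$ and $\sqrt\mu\le\delta+2\sqrt{\bar\mu}$. Twice the bracket is therefore at least

$$2\delta^2-2\delta\bar\delta-4\bar\delta^2\ge\delta^2-5\bar\delta^2.$$

By the definition of $\bar\mu$ and (5), $\bar\delta^2\le(\sqrt Q-\sqrt{\mu_*})^2\le\mathrm{kl}(Q,\mu_*)$. Hence $\sum a\bar\delta^2\le\eta$. The lemma follows with $\Xi=5\eta+Y+\widehat{\mathbb E}(b+c)$. ∎

We now prove the theorem.

*Optimization.* Projection onto the cube does not increase the distance to $\theta^*$. Thus

$$\|\omega_{k+1}-\theta^*\|_2^2\le\|\omega_k-\theta^*\|_2^2-2\lambda\langle g_k,\theta^*-\omega_k\rangle+\lambda^2\|g_k\|_2^2.$$

Each coordinate of $g_k$ is at most $2M$ in absolute value. Summing over $k$ gives

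$$\frac1T\sum_k\langle g_k,\theta^*-\omega_k\rangle\le\frac{\Gamma^2D}{2\lambda T}+2\lambda M^2D=\frac{2\Gamma MD}{\sqrt T}\le\eta.$$

Replacing $\omega_k$ by $\theta_k$ changes each inner product by at most $\eta$. Lemma 13 holds for all of $\Theta$ at once, so it applies to $\theta_k$ conditionally on the records and the earlier rounds. We conclude that

$$\mathbb E\big[\mathcal A(\hat\theta)+\mathcal H(\hat\theta)\big]\le10\eta.\tag{7}$$

*The measure $\nu$.* Since $(1-\sqrt a)^2\le1-a$, we have

$$\big(\sqrt Q-\sqrt{a\mu}\big)^2\le2Q(1-a)+2a\big(\sqrt Q-\sqrt\mu\big)^2.$$

So $\chi=\|\sqrt Q-\sqrt{\nu_{\hat\theta}}\|_2$ satisfies $\mathbb E\chi^2\le20\eta$. Put $\Delta=\|Q-\nu_{\hat\theta}\|_1$, with both norms taken over $[q]^n$. The Cauchy–Schwarz inequality gives $\Delta\le\chi(2+\chi)$. Hence

$$\mathbb E\Delta\le2\sqrt{20\eta}+20\eta\le\varepsilon/4.$$

*The sampler.* Suppose that $\Delta\le1/2$. Each trial succeeds with probability at least $1/(2M)$, so all trials fail with probability at most $\varepsilon/4$. Given success, the output follows the normalization of $\nu_{\hat\theta}$, which is within $\Delta$ of $Q$ in total variation.

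If $\Delta>1/2$, the distance is trivially at most $2\Delta$. In both cases it is at most $2\Delta+\varepsilon/4$, which proves the first bound in (3).

*The evaluator.* Fix $t$ and condition on $\hat\theta$. By Lemma 6(c) and $0\le\xi\le M$,

$$\mathbb E|\widehat Q(y)-\nu(y)|\le\min\Big\{\frac{\varepsilon\mu(y)}{10M},\ 2\nu(y)\Big\}.$$

By Lemma 6(b), the strings with $a(y)\ge1/2$ contribute at most $\varepsilon/5$ in total.

If $a(y)<1/2$, then $a(x)<1/2$ for every $x\succeq y$, because additional families only increase the load. These $x$ have $Q$-mass at most $2\mathcal A$, and hence $\nu$-mass at most $2\mathcal A+\Delta$. Adding the distance from $\nu$ to $Q$ bounds the total error by $\varepsilon/5+4\mathcal A+3\Delta$. By (7), its expectation is less than $\varepsilon$.

Finally, each run creates at most $M+n$ particles in expectation, and all Poisson means used are at most $M$. The number of runs is polynomial by (2). ∎

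## Appendix E. Proofs of Claims in Section 6

### E.1 Proof of Theorem 8

Let $\phi(y)$ consist of the indicators $\mathbf 1\{|y|=t\}$ for $t\in[n]$, and the indicators $\mathbf 1\{\max S\le|y|,\ y_S=z\}$ for $S\in\mathcal S$ and $z\in[q]^S$. There are $D$ features.

Let $\psi_S\le1$ be the product of the factors with scope $S$, an empty product being one. Put $\tau=\eta p_0q^{-n}$ and $\Gamma=\log(1/\tau)$. Give $\theta^*$ the coordinates $-\log Z_t$ and $\log\max(\psi_S(z),\tau)$, respectively. By Proposition 2, they lie in $[-\Gamma,\Gamma]$.

If any factor in a product is raised to $\tau$, the new product is at most $\tau$. Therefore, for $|y|=t$,

$$\pi_t(y)\le\mu_*(y)\le\pi_t(y)+\tau/p_0.$$

The upper bound gives $\sum_{|y|=t}\mu_*(y)\le1+\eta$, and so (A2). The lower bound gives (A3). For $t=n$ we have $\mu_*\ge Q$, so $\mathrm{kl}(Q,\mu_*)\le\mu_*-Q$, and (A1) follows.

Now apply Theorem 7. Since $n,q\le D$, the value of $m$ in (2) has the stated order. The last assertion is Proposition 2. ∎

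### E.2 Proof of Corollary 10

On strings of length $n$, keep the features and parameters above, and let these features vanish on shorter strings. On strings of length $t<n$, use new indicators for the table entries of the first $t$ vertices of $\vec G'$. Their parameters, shared across $t$, are the logarithms of the entries of $P'$ after raising each entry to at least $\tau$.

As before, (A1) and (A2) hold. Also $\mu_*(y)\ge P'(y)$ for $|y|<n$, and the Cauchy–Schwarz inequality gives

$$\frac{Q(y)^2}{P'(y)}\le\sum_{x\succeq y}\frac{Q(x)^2}{P'(x)}.$$

This proves (A3) for $t<n$. For $t=n$ it follows from $\mu_*\ge Q$. ∎

### E.3 Proof of Theorem 11

For nonnegative arrays $A$ and $A'$ with totals $|A|>0$ and $|A'|$, the triangle inequality gives

$$|A|\,\Big\|\frac{A'}{|A'|}-\frac A{|A|}\Big\|_1\le2\|A'-A\|_1.\tag{8}$$

This remains true for $A'=0$ if $A'/|A'|$ is read as any probability array.

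Apply Theorem 8 with $\varepsilon=\beta/(70n^2)$ and all scopes of size at most $d+1$. Compute the values of the evaluator when needed and store them, so that it acts as one random function.

Fix $s<t$. For each of $\lceil\varepsilon^{-2}\rceil$ fresh records, evaluate the $q^2$ strings of length $t$ that agree with the record outside positions $s$ and $t$. Normalize the resulting table and apply $\Psi$. Let $\widehat{\mathrm{dep}}(s,t)$ be the average of these values.

The function $\Psi$ takes values in $[0,2]$ and is 3-Lipschitz in $\ell_1$. Summing (8) over the values of the conditioning variables and using (3), we obtain

$$\mathbb E\big|\widehat{\mathrm{dep}}(s,t)-\mathrm{dep}(s,t)\big|\le6\varepsilon+\varepsilon,$$

where the last term bounds the sampling error.

By Markov's inequality and a union bound over fewer than $n^2/2$ pairs, all errors are below $\beta/2$ with probability at least $1-7n^2\varepsilon/\beta=0.9$. On that event, the pairs with $\widehat{\mathrm{dep}}(s,t)>\beta/2$ are exactly the edges of the minimal $\mathcal I$-map. ∎
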